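# Cascaded Abstention for Byzantine-Robust In-Network Aggregation with Short Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large learning systems average vectors inside the network, along a chain or a tree of relays. We ask how long the messages must be when an $\varepsilon$-fraction of the $d$-dimensional inputs is arbitrary and the rest have bounded covariance. For a chain, we present the cascaded abstention filter (CAF). It sends $\tilde O(d)$ bits per link and has error $\tilde O(\sqrt\varepsilon)$ for every order of the inputs. Some growing factor is unavoidable, because an error independent of $d$ requires $\Omega(d^2)$ bits. A chain is a one-pass streaming algorithm, so these results answer, for bounded covariance, a question of Diakonikolas, Kane, Pensia and Pittas on adversarially ordered streams. Balanced trees are much worse. For constant $\varepsilon$, their optimal error with $B$ bits per link is $(d^2/B)^{1/4}$, up to a logarithmic factor.

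## 1 Introduction

Averaging is the basic communication step of data-parallel learning. It is usually performed hierarchically: each relay adds the vectors it receives and forwards one vector. A single corrupted input can then move the result anywhere. Spectral filters remove this weakness at no dimension-dependent cost in accuracy [1], [2]. However, they need many passes over the inputs, or a summary as large as a covariance matrix. For a model with $10^9$ parameters, a gradient occupies four gigabytes and such a matrix occupies four exabytes.

Rules that work coordinate by coordinate, such as medians and majority votes, are far cheaper, but their worst-case Euclidean error grows like $\sqrt d$. It is therefore natural to ask what can be achieved in one sweep through the network, with messages not much longer than one vector.

The answer depends sharply on the topology. On a chain, a relay can tell from a short summary whether its vector is predicted too well by the upstream vectors. If so, it abstains. We prove that the average of the remaining vectors is nearly optimal. On a balanced tree, no protocol with such short messages comes close.

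### 1.1 Related Works

The relevant literature falls into three groups.

**Robust aggregation at a server:** Byzantine-robust learning has mostly been studied with a server that hears every worker [3], [4]. Majority vote tolerates faults with one bit per coordinate [5] and is minimax optimal among binary aggregators [6]. High-dimensional filters attain the optimal error $O(\sqrt\varepsilon)$ under bounded covariance [2], [7]. We use three ideas from this literature: alternating pruning with projection [8], sketching outlier scores [9], and moving a center when filtering around it fails [10].

**Robust estimation in a stream:** The closest work is by Diakonikolas, Kane, Pensia and Pittas [11]. They obtain one pass and near-linear memory when the whole stream, outliers included, is IID. If the outliers and the order are adversarial, their method needs polylogarithmically many passes. They ask whether one pass with near-linear, or even subquadratic, memory is then possible. To our knowledge this question has remained open.

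**Hierarchies and mergeable summaries:** Short messages are known to slow down hypothesis testing on deep trees [12]. For principal component analysis, Price and Xun [13] separate adversarial streams from mergeable summaries. Their streaming algorithm needs a large spectral gap, which Byzantine inputs can destroy. Their lower bound hides a common direction in the data of every party, and our hard instance adapts that idea.

### 1.2 Contributions

We consider $n$ workers, at most $\varepsilon n$ of which supply arbitrary vectors.

- We introduce CAF, which has error $\tilde O(\sqrt\varepsilon)$ on a chain. It uses $\tilde O(d)$ bits and $\tilde O(d)$ time per relay, for every input order (Theorem 1).
- We prove that dimension-independent error on a chain requires $\Omega(d^2)$ bits (Theorem 2). Under bounded covariance, the answer to the question of [11] is thus negative for dimension-independent error, and positive once logarithmic factors are allowed.
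- For constant $\varepsilon$, we determine the optimal error on the complete binary tree up to a logarithmic factor (Theorem 3). The upper bound holds on every tree.

## 2 CAF Algorithm

This section defines the aggregation problem, describes CAF, and illustrates it with two examples.

### 2.1 Preliminary

Workers hold $x_1,\dots,x_n\in\mathbb R^d$ and are attached to a rooted tree of relays. Each relay reads the vectors of its workers and the messages of its children, and then sends $B$ bits to its parent. The root outputs $\hat\mu$. In a *chain*, relay $t$ reads $x_t$ and sends a message to relay $t+1$. In the *complete binary tree*, each leaf has one worker.

Let $R\ge\sqrt d$ be a known bound on the norm of the mean. Put $\ell=\lceil C\log(2ndR)\rceil$ and
$$\kappa=64\ell^2,\quad \Lambda=4\ell^2\kappa^2,\quad Q=2\kappa\ell^2,\quad K=10^6\Lambda\ell,\quad \Phi_p=n4^{-p}.$$
The absolute constant $C$ is large enough that $2^\ell\ge16KndR$. For matrices, $\|\cdot\|$ is the operator norm.

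Our basic operation is a least-mean-squares (LMS) predictor. Let $Z\in\mathbb R^{m\times d}$ have rows $z_t$, and let $L$ be the lower triangular matrix with $L+L^\top=ZZ^\top$. For $\eta>0$, define
$$F=(I+\eta L)^{-1},\qquad T=I-F=\eta LF.\tag{1}$$
The product $Ta$ can be computed entry by entry while storing one vector. Starting from $w_0=0$, set
$$e_t=\frac{a_t-\langle z_t,w_{t-1}\rangle}{1+\eta\|z_t\|^2/2},\qquad w_t=w_{t-1}+\eta e_tz_t,\qquad \bar w_t=\frac{w_{t-1}+w_t}{2}.\tag{2}$$
Then $e=Fa$ and $(Ta)_t=\langle z_t,\bar w_t\rangle$.

### 2.2 Algorithm

**Abstention:** Algorithm 1 acts on a block of $m$ consecutive relays. Its parameters are a center $c$, a count $q$ and a final scale $E^*\ge1$.

> **Algorithm 1: Filter$(c,q,E^*)$**
>
> Make all relays active and set $E=4^\ell$. While $E>E^*$, run one *round*:
>
> 1. Set $z_t=x_t-c$ for active $t$, and $z_t=0$ otherwise. Define $T$ by (1) with $\eta=\kappa/E$. Set $M_0=I_m$.
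> 2. For each *level* $p=1,\dots,\ell$:
>    - Relay $t$ estimates the squared norm of row $t$ of $TM_{p-1}$.
>    - It is *flagged* if its estimate exceeds $\Phi_p/(4q)$.
>    - Let $M_p$ be $TM_{p-1}$ with the flagged rows set to zero.
> 3. Relays flagged at some level *abstain* and become inactive. Set $E\leftarrow(1-1/\kappa)E$.

There are at most $Q$ levels in total.

**Sketching:** The matrices are never formed. Each level has its own $O(\ell)$ independent uniform *probes* $\xi\in\{\pm1\}^m$, whose $t$th entries are drawn by relay $t$. The estimate is the average of $(TM_{p-1}\xi)_t^2$ over the probes.

Each product $TM_{p-1}\xi$ is a cascade of $p$ copies of (2), with flagged entries zeroed between the stages. Relay $t$ needs only the states sent by relay $t-1$ and its own earlier decisions. It can therefore carry out all rounds and levels, in order, before sending its single message.

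**Center search:** The procedure Center$(h)$ uses the first $2h$ relays. It stores $K$ independent lists, each containing $O(\ell)$ uniform samples from $x_1,\dots,x_h$. Within the next $h$ relays it forms $K$ consecutive blocks of length $m=\lfloor h/K\rfloor$. Starting from $c=0$, it treats block $k$ as follows.

1. Run Filter$(c,m,1)$. The *candidates* are the normalized nonzero states $\bar w_t$ of the last stages of all cascades.
2. For each candidate $u$, compute the median $a(u)$ of $\langle u,x-c\rangle$ over list $k$. Keep only the candidate with the largest $|a(u)|$.
3. At the end of the block, set $c\leftarrow c+a(u)u$ if $|a(u)|\ge4\sqrt{10n/h}$.

**Averaging:** Let $f=\lfloor\varepsilon n\rfloor$. If $f=0$, CAF takes the plain average. Otherwise we may assume $f\ge K$, by letting every relay repeat its vector $K$ times. With the new value of $n$, we still have $2^\ell\ge16ndR$.

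Put $n_j=20f\,2^j$ and $S=10^8\Lambda QKn$. For every $j\ge0$ with $n_j<n$, let $c_j$ be the result of Center$(n_j/2)$, and run Filter$(c_j,f,8\Lambda Q\ell S)$ on the *epoch* $n_j<t\le\min(2n_j,n)$. These procedures run side by side with independent coins. The output is the average of the vectors that belong to an epoch and do not abstain in that epoch's filter.

### 2.3 Why Prediction Detects Collusion

**Example 1:** Suppose the honest vectors are the signed coordinate vectors scaled by $\sqrt d$, and all Byzantine vectors equal $\sqrt d\,v$ for a unit vector $v$. All norms agree, yet the average is wrong by $\varepsilon\sqrt d$. The direction $v$ has variance at least $\varepsilon d$, so an LMS predictor with a suitable step learns it while learning little about the honest directions. Repeating the prediction suppresses the honest rows and preserves the colluding ones.

**Example 2:** One might simulate the passes of an offline filter on consecutive windows of the chain. This fails if the Byzantine direction changes from window to window. The honest vectors can also be sorted by coordinate, so that a window of length $n/k$ has variance about $k$ in some direction. Within Algorithm 1, every round therefore sees the same vectors, and the rounds are pipelined.

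## 3 Error Analysis

We state the assumptions, analyze the chain, and then turn to other topologies.

### 3.1 Assumptions

**Assumption 1 (Bounded covariance).** We have $\varepsilon\le1/100$. There is a set $H$ of at least $(1-\varepsilon)n$ honest workers whose mean $\mu$ satisfies $\|\mu\|\le R$ and
$$\sum_{t\in H}(x_t-\mu)(x_t-\mu)^\top\preceq nI.$$

The other vectors and all positions are arbitrary. Honest vectors have norm at most $R+\sqrt n$, so we replace any longer vector by zero.

**Assumption 2 (Corrupted inputs).** The relays follow the protocol, and the inputs are fixed before the protocol's coins are drawn.

The adversary may know the protocol and all honest vectors. A protocol has *error* $A$ if, on every admissible input, $\|\hat\mu-\mu\|\le A$ with probability at least $0.9$. Our lower bounds allow shared randomness and unlimited computation.

### 3.2 Error on a Chain

Four lemmas lead to the main theorem.

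**Lemma 1.** *We have $\|F\|\le1$, $\|T\|\le1$ and $\|F^\top Z\|^2\le1/\eta$. Apply (2) to the columns of a matrix $M$, and let $\bar W_t$ collect the states $\bar w_t$. Then some $\Omega\succeq0$ satisfies*
$$\bar W_t\bar W_t^\top\preceq\Omega\ \text{ for all }t,\qquad \operatorname{tr}\Omega\le\ell^2\eta^2\|Z\|^2\|M\|_F^2 .$$

*Proof.* See Section 4.1.

One matrix dominates the scores at all times. This is why the order of the honest vectors does not matter.

**Lemma 2.** *Suppose that a round has $\|Z\|^2\le E$ and $\|M_\ell\|_F^2\le\Phi_\ell$. Let $Z'$ be $Z$ with the abstaining rows set to zero. Then $\|Z'\|^2\le(1-1/\kappa)E$.*

*Proof.* See Section 4.2.

At level $p$, take $M=M_{p-1}$ in Lemma 1, so that row $t$ of $TM_{p-1}$ is $z_t^\top\bar W_t$. Call the probes *accurate* if the average of $\langle y,\xi\rangle^2$ is within a factor of two of $\|y\|^2$ for the following vectors $y$, at every level and every $t$: the rows of $\bar W_t$, the vector $\bar W_t^\top z_t$, and the vector $\bar W_t^\top(\mu-c)$.

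These vectors depend only on the probes of earlier levels and rounds. The Johnson–Lindenstrauss bound for random signs [14] and a union bound thus give accuracy with probability $1-2^{-C'\ell}$, for any desired constant $C'$. The next two lemmas assume accurate probes and $\|c\|\le3R$.

**Lemma 3.** *Suppose that the block has at most $q$ Byzantine relays and that its honest relays satisfy $\sum(x_t-c)(x_t-c)^\top\preceq SI$. Let $E^*=8\Lambda Q\ell S$. Then at most $q/\ell$ honest relays abstain in Filter$(c,q,E^*)$, and the survivors satisfy $\sum(x_t-c)(x_t-c)^\top\preceq E^*I$.*

*Proof.* See Section 4.3.

**Lemma 4.** *Suppose that at least half of the block is honest and that $\delta=\|\mu-c\|$ satisfies $\delta^2>12800\Lambda Qn/m$. Then some candidate $u$ of Filter$(c,m,1)$ has $|\langle u,\mu-c\rangle|\ge\delta/(160\sqrt\Lambda)$.*

*Proof.* See Section 4.4.

With a good center the filter cleans the data, and with a poor center it reveals a direction of improvement.

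**Theorem 1 (Error of CAF).** *On a chain, CAF uses $O(d\ell^{11})$ bits per link and $d\ell^{O(1)}$ time per relay. With probability at least $0.99$,*
$$\|\hat\mu-\mu\|=O\big(\sqrt\varepsilon\,\ell^{15}\big).$$

*Proof.* See Section 4.5.

We have not optimized the powers of $\ell$. However, the factor $\ell^{15}$ cannot be replaced by a constant.

**Theorem 2 (Cost of dimension-independent error).** *Fix $\varepsilon\in(0,1/100]$ and $A<\infty$. There is $c_0>0$ such that, for all large $d$ and every power of two $n\ge d$, every chain protocol with error $A$ has $B\ge c_0d^2$.*

*Proof.* See Section 4.7.

### 3.3 Special Case: Adversarially Ordered Samples

In the statistical model, $n$ samples are drawn from a distribution with covariance at most $I$ and mean of norm at most $R$. An adversary inspects them, replaces $\varepsilon n$ of them, and chooses the order.

**Corollary 1.** *Let $\varepsilon\le1/200$, and let $n\ge Cd\log(2d)/\varepsilon^2$ be a power of two. One pass with $d\ell^{O(1)}$ bits of memory estimates the mean within $\sqrt\varepsilon\,\ell^{O(1)}$. For fixed $\varepsilon$, an error independent of $d$ requires $\Omega(d^2)$ bits.*

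*Proof.* See Section 4.8.

### 3.4 Effect of the Topology

CAF lets each vector meet a summary of the earlier ones. In a balanced tree, sibling subtrees are compressed before either learns anything about the other.

**Theorem 3 (Trees).**

*(a) On every tree, if $B\ge Cd\ell$, some protocol with shared randomness has error $O\big(1+(d^2\ell/B)^{1/4}\big)$.*

*(b) On the complete binary tree with $n\ge d$ leaves, if $\varepsilon^{-2}\le B\le d^2/144$, every protocol has error at least $\frac1{600}\sqrt\varepsilon\,(d^2/B)^{1/4}$.*

*Proof.* See Section 4.9.

We make no running-time claim in (a). That part also shows that Theorem 2 is tight up to the factor $\ell$ when $A$ is a large constant. Table 1 collects the results.

**Table 1.** Optimal error for constant $\varepsilon$.

| Bits per link | Chain | Complete binary tree |
|---|---|---|
| $\tilde\Theta(d)$ | unbounded, at most polylogarithmic | $\tilde\Theta(d^{1/4})$ |
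| $d^{1+a}$, $0<a<1$ | unbounded, at most polylogarithmic | $\tilde\Theta(d^{(1-a)/4})$ |
| $\Theta(d^2\ell)$ | $\Theta(1)$ | $\Theta(1)$ |

## 4 Proofs of Theorems and Lemmas

### 4.1 Proof of Lemma 1

Let $e=Fa$, so that $a=e+\eta Le$. Since $2\langle e,Le\rangle=\|Z^\top e\|^2$,
$$\|a\|^2=\|Fa\|^2+\eta\|Z^\top Fa\|^2+\|Ta\|^2 .$$
This is a form of the LMS energy identity [15], and it gives the three norm bounds.

For the last claim we use the Rademacher–Menshov dyadic decomposition. For a dyadic interval $\mathcal I\subseteq[m]$, put $V_{\mathcal I}=\eta Z_{\mathcal I}^\top(FM)_{\mathcal I}$, where the subscript selects rows. The state $W_t$ is a sum of at most $\ell$ such matrices. By Cauchy–Schwarz,
$$W_tW_t^\top\preceq\Omega:=\ell\sum_{\mathcal I}V_{\mathcal I}V_{\mathcal I}^\top .$$
Convexity gives the same bound for $\bar W_t$. Each index lies in at most $\ell$ dyadic intervals, so $\operatorname{tr}\Omega\le\ell^2\eta^2\|Z\|^2\|FM\|_F^2$. Finally, $\|FM\|_F\le\|M\|_F$. ∎

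### 4.2 Proof of Lemma 2

Suppose that a unit vector $v$ has $\|Z'v\|^2>(1-1/\kappa)E$, and put $u=Z'v/\sqrt E$. Then $\|u\|>3/4$. The vectors $Z'v$ and $(Z-Z')v$ have disjoint supports, so $\|u-Zv/\sqrt E\|^2\le1/\kappa$. Lemma 1 gives
$$\|F^\top u\|\le\frac1{\sqrt{\eta E}}+\frac1{\sqrt\kappa}=\frac1{4\ell}.$$
Because $u$ vanishes on every flagged row,
$$u^\top M_p=u^\top TM_{p-1}=u^\top M_{p-1}-u^\top FM_{p-1}.$$
Every $M_p$ has norm at most one. Summing over $p$ yields $\|u^\top M_\ell\|\ge\|u\|-1/4>1/2$. This contradicts $\|u\|\le1$ and $\|M_\ell\|^2\le n4^{-\ell}\le1/16$. ∎

### 4.3 Proof of Lemma 3

We prove by induction over rounds and levels that
$$\|Z\|^2\le E,\qquad \|M_p\|_F^2\le\Phi_p.\tag{3}$$
Initially $\|Z\|^2\le n(4R+\sqrt n)^2\le4^\ell$, and $\|M_0\|_F^2=m\le\Phi_0$ in every round. If (3) holds at level $p-1$, then Lemma 1 gives, at level $p$,
$$\operatorname{tr}\Omega\le\Lambda\Phi_p/E.\tag{4}$$
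The honest rows of $TM_{p-1}$ therefore have total squared norm at most
$$\sum_{t\in H}z_t^\top\Omega z_t\le S\operatorname{tr}\Omega\le\frac{\Phi_p}{8Q\ell}.\tag{5}$$
An unflagged row has squared norm at most $\Phi_p/(2q)$. Hence the Byzantine rows contribute at most $\Phi_p/2$ to $\|M_p\|_F^2$, and (3) holds at level $p$. Lemma 2 carries (3) to the next round. At termination, it gives the bound on the survivors.

A flagged row has squared norm at least $\Phi_p/(8q)$. By (5), each level flags at most $q/(Q\ell)$ honest relays. There are at most $Q$ levels. ∎

### 4.4 Proof of Lemma 4

Here $q=m$, so all unflagged rows together have squared norm at most $\Phi_p/2$. Thus (3) and (4) hold regardless of the center's accuracy.

Let $E^\circ=m\delta^2/100$, which exceeds one, and consider the rounds with $E>E^\circ$. After them, $\|Z\|^2\le E^\circ$. Put $v=(\mu-c)/\delta$. At most $m/25$ of the surviving rows have $\langle z_t,v\rangle\ge\delta/2$. At most $4n/\delta^2\le m/10$ honest vectors have $\langle x_t-c,v\rangle<\delta/2$. Hence more than $m/4$ honest relays are flagged in these rounds.

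Fix a level $p$ of one of these rounds. By (4) and Assumption 1, the number of honest $t$ with $\|\bar W_t^\top(x_t-\mu)\|^2\ge\Phi_p/(32m)$ is at most
$$n\cdot\frac{\Lambda\Phi_p}{E^\circ}\cdot\frac{32m}{\Phi_p}=\frac{3200\Lambda n}{\delta^2}<\frac m{4Q}.$$
So some honest $t$ is flagged at a level where $\|\bar W_t^\top(x_t-\mu)\|^2<\Phi_p/(32m)$. Being flagged, it has $\|\bar W_t^\top(x_t-c)\|^2\ge\Phi_p/(8m)$. The triangle inequality and (4) give
$$\|\bar W_t^\top(\mu-c)\|^2\ge\frac{\Phi_p}{32m},\qquad \|\bar W_t\|_F^2\le\frac{100\Lambda\Phi_p}{m\delta^2}.$$
The last-stage states at this level are $w=\bar W_t\xi$. By accuracy and averaging over the probes, one of them satisfies
$$\langle w,\mu-c\rangle^2-\frac{\delta^2}{25600\Lambda}\|w\|^2\ge\frac{\Phi_p}{128m}>0.\tag{6}$$
Take $u=w/\|w\|$. ∎

### 4.5 Proof of Theorem 1

*The centers.* Consider Center$(h)$ with $h\ge10f$, and put $\sigma=\sqrt{10n/h}$. For any unit $u$, at least $0.8h$ of the first $h$ vectors satisfy $|\langle u,x-\mu\rangle|\le\sigma$. The candidates of block $k$ are independent of list $k$. By Hoeffding's inequality and a union bound, with probability $1-2^{-C'\ell}$ all candidates satisfy
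$$|a(u)-\langle u,\mu-c\rangle|\le\sigma .$$
A move with $|a|\ge4\sigma$ then lowers $\delta^2=\|\mu-c\|^2$ by at least $a^2-2|a|\sigma\ge a^2/2$. In particular, $\delta$ never increases and $\|c\|\le2R$.

Each block has length at least $h/(2K)$, so at least $0.6K$ blocks are at least half honest. Suppose that $\delta^2>10^7\Lambda QKn/h$ at the start of such a block. Lemma 4 applies, and the best candidate has
$$|a|\ge\frac{\delta}{160\sqrt\Lambda}-\sigma\ge\frac{\delta}{200\sqrt\Lambda}\ge4\sigma .$$
The block therefore multiplies $\delta^2$ by at most $1-1/(80000\Lambda)$. Initially $\delta\le R\le2^\ell$, and $K=10^6\Lambda\ell$. It follows that
$$\|c_j-\mu\|^2\le2\cdot10^7\Lambda QKn/n_j.\tag{7}$$

*The average.* By (7), the honest relays of epoch $j$ satisfy
$$\sum(x_t-c_j)(x_t-c_j)^\top\preceq\big(2n+2n_j\|c_j-\mu\|^2\big)I\preceq SI.$$
Lemma 3 applies to each of the at most $\ell$ epochs. Let $\mathcal S$ be the set of averaged relays. Then $|H\setminus\mathcal S|\le20f+f$, and so $|\mathcal S|\ge n/2$. Lemma 3 and (7) also give
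$$\sum_{t\in\mathcal S}(x_t-\mu)(x_t-\mu)^\top\preceq3\ell E^*I.$$
Since $\sum_{t\in H}(x_t-\mu)=0$, Cauchy–Schwarz yields
$$\Big\|\sum_{\mathcal S}(x_t-\mu)\Big\|\le\Big\|\sum_{\mathcal S\setminus H}(x_t-\mu)\Big\|+\Big\|\sum_{H\setminus\mathcal S}(x_t-\mu)\Big\|\le\sqrt{3f\ell E^*}+\sqrt{21fn}.$$
The error bound follows from $E^*=O(\ell^{28}n)$.

*Resources.* A filter has $O(\ell^4)$ levels, each with $O(\ell)$ cascades of length at most $\ell$. Only $O(\ell)$ filters run at any time, and the lists hold $O(\ell^9)$ vectors in total. A message thus consists of $O(\ell^9)$ vectors.

It remains to account for rounding. For fixed $a_t$, the map $w_{t-1}\mapsto w_t$ in (2) is nonexpansive, and all coefficients are $2^{O(\ell)}$. One stage therefore amplifies rounding errors by $2^{O(\ell)}$ over the whole block, and a cascade amplifies them by $2^{O(\ell^2)}$. With $O(\ell^2)$ bits per entry, all errors are below $2^{-C'\ell}$.

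The thresholds and the right side of (6) are at least $2^{-O(\ell)}$. Requiring the probes to be accurate within $3/2$ instead of $2$ absorbs these errors. Rounding also preserves the independence between a level's probes and all earlier decisions. ∎

### 4.6 The Hard Instance

Both lower bounds use one construction. Let $\bar d$ be the least power of two with $\bar d\ge d$. Write $\bar d=JN$, where $J$ and $N\ge2/\varepsilon$ are powers of two, and put $k=\lfloor\varepsilon N\rfloor$.

Let $s\in\mathbb R^N$ equal $-(N-k)/k$ on a uniformly random $k$-subset and $1$ elsewhere. Write $\hat s=s/\|s\|$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Then
$$s\perp\mathbf 1,\qquad N\le\|s\|^2\le2N/\varepsilon,\qquad \mathbb E\,\hat s\hat s^\top=\Pi/(N-1).$$

Let $\gamma$ denote standard Gaussian measure. Draw independent $\theta,\zeta_1,\dots,\zeta_J\sim\gamma$ in $\mathbb R^d$. For the chain, set $\theta_j=(\theta+\zeta_j)/\sqrt2$. For the tree, set $\theta_j=\theta$. With independent copies $s_j$ of $s$ and independent standard Gaussian $N\times d$ matrices $U_j$, define
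$$X_j=(I-\hat s_j\hat s_j^\top)U_j+\hat s_j\theta_j^\top .$$
Then $X_j$ is standard Gaussian and independent of $s_j$, while $X_j^\top\hat s_j=\theta_j$.

Split the workers into $J$ equal consecutive groups. Group $j$ holds the rows of $\Pi X_j/8$, each repeated $n/\bar d$ times. The rows on which $s_j=1$ are honest. Their indicator lies in the span of $\mathbf 1$ and $s_j$, so $U_j$ contributes nothing to their sum. Hence
$$\mu=\frac{\bar\theta}{8\|s\|},\qquad \bar\theta=\frac1J\sum_j\theta_j .$$

The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie between $\sqrt a-\sqrt b-t$ and $\sqrt a+\sqrt b+t$. Each bound fails with probability at most $e^{-t^2/2}$ [16]. So, except with probability $2e^{-2\bar d}$, both the stacked $U_j$ and the matrix with rows $\theta_j-\bar\theta$ have norm at most $4\sqrt{\bar d}$. Before repetition, the centered honest rows then form a matrix of norm at most $\sqrt{\bar d}$. Also $\|\mu\|\le\sqrt d$ with probability at least $63/64$. The input is therefore admissible with probability at least $0.95$.

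We use three further facts. The first is the entropy form of the geometric Brascamp–Lieb inequality [17]: if orthogonal projections $P_i$ and weights $b_i\ge0$ satisfy $\sum b_iP_i=I$, then $\sum b_i\mathrm{KL}(P_i\nu\|P_i\gamma)\le\mathrm{KL}(\nu\|\gamma)$ for every law $\nu$. Let $\nu^s$ be the law of $X^\top\hat s$ for $X\sim\nu$. The identity $(N-1)\mathbb E\,\hat s\hat s^\top+\mathbf 1\mathbf 1^\top/N=I$ gives
$$\mathbb E_s\,\mathrm{KL}(\nu^s\|\gamma)\le\frac{\mathrm{KL}(\nu\|\gamma)}{N-1}.\tag{8}$$

Second, if an event has probability at least $1/2$ under $P$ and at most $\rho$ under $P'$, then data processing gives
$$\mathrm{KL}(P\|P')\ge\tfrac12\ln(1/\rho)-\ln2.\tag{9}$$

Third, a volume bound shows that every ball of radius $a\sqrt d$ has Gaussian measure at most $(a\sqrt e)^d$.

### 4.7 Proof of Theorem 2

Suppose that protocols with error $A$ and $B=o(d^2)$ exist along a sequence $d\to\infty$. Fix a power of two $J\ge256$ with $\sqrt{\varepsilon J}\ge100A$. Fix the coins so that $\|\hat\mu-\mu\|\le A$ with probability at least $0.8$ on the hard instance.

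For $j<J$, let $Y_j$ be the message leaving group $j$. Let $Y_J$ be the point nearest to $8\sqrt2\|s\|\hat\mu$ in a fixed $(\sqrt d/8)$-net of the ball of radius $3\sqrt d$. It has $O(d)$ bits, so we may enlarge $B$ to cover it.

We have $8\sqrt2\|s\|\mu=\theta+\frac1J\sum_j\zeta_j$ and $8\sqrt2\|s\|A\le\sqrt d/4$. With probability $1-o(1)$, also $\|\frac1J\sum_j\zeta_j\|\le\sqrt d/8$ and $\|\theta\|\le2\sqrt d$. Hence
$$\mathbb P\big[\|Y_J-\theta\|\le\sqrt d/2\big]\ge0.8-o(1).\tag{10}$$

*Step 1: one group in isolation.* The pair $(X_j,\theta)$ has the following law. Draw independent standard Gaussians $X$ and $\zeta$ and an independent $s$, and put $\theta=(X^\top\hat s+\zeta)/\sqrt2$.

We claim that for every $\alpha>0$ there is $\beta>0$ with the following property. For large $d$, every $B$-bit function $Y(X)$ and all sets $\mathcal A_y$ with $\gamma(\mathcal A_y)\le e^{-\alpha d}$ satisfy
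$$\mathbb P\big[\theta\in\mathcal A_{Y(X)},\ \|X\|\le4\sqrt{\bar d}\,\big]\le e^{-\beta d}.\tag{11}$$

We use a blowing-up argument in the style of [18]. Put $g_y(z)=\mathbb P[(z+\zeta)/\sqrt2\in\mathcal A_y]$. If (11) fails, there are a value $y$ and a set $\mathcal X$ with $\gamma(\mathcal X)\ge2^{-B-1}e^{-\beta d}$ on which
$$\|X\|\le4\sqrt{\bar d},\qquad \mathbb E_s\,g_y(X^\top\hat s)\ge e^{-\beta d}/2 .$$
Fix $X\in\mathcal X$. At least an $e^{-\beta d}/4$ fraction of all $s$ have $g_y(X^\top\hat s)\ge e^{-\beta d}/4$.

A Hamming-Lipschitz function of a uniform $k$-subset deviates from its mean by $t$ with probability at most $2e^{-t^2/(CN)}$ [19]. So at least half of all $s'$ lie within Hamming distance $O(\sqrt{\beta dN})$ of such an $s$. For these pairs,
$$\|X^\top(\hat s-\hat s')\|^2\le C_{J,\varepsilon}\sqrt\beta\,d .$$
Cauchy–Schwarz for a Gaussian shift gives $g_y(z)^2\le g_y(z')e^{\|z-z'\|^2}$. If $\beta$ is small enough, then for at least half of all $s'$,
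$$X^\top\hat s'\in\mathcal B:=\{z:g_y(z)\ge e^{-\alpha d/2}\}.$$

Since $\int g_y\,d\gamma=\gamma(\mathcal A_y)$, Markov's inequality gives $\gamma(\mathcal B)\le e^{-\alpha d/2}$. Let $\nu$ be $\gamma$ conditioned on $\mathcal X$. By (8) and (9),
$$\frac{\alpha d}4-\ln2\le\frac{\beta d+(B+1)\ln2}{N-1}=o(d).$$
This contradiction proves (11).

*Step 2: induction along the chain.* We claim that for every $j\le J$ and $\alpha>0$,
$$\mathbb P[\theta\in\mathcal A(Y_1,\dots,Y_j)]\to0$$
uniformly over all families of sets of Gaussian measure at most $e^{-\alpha d}$. This is clear for $j=0$.

For the step to $j$, take $\beta$ from Step 1. Let $\psi(\theta)$ be the conditional density of $\theta$ given $Y_1,\dots,Y_{j-1}$, relative to $\gamma$. The set $\{\psi>e^{\beta d/2}\}$ has Gaussian measure at most $e^{-\beta d/2}$. By induction, it contains $\theta$ with probability $o(1)$.

Given $\theta$, the groups are independent. The joint law therefore has density $\psi$ relative to the law under which $(X_j,\theta)$ is independent of the earlier messages. Under the latter law, (11) applies for each value of those messages. Thus
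$$\mathbb P[\theta\in\mathcal A(Y_1,\dots,Y_j)]\le o(1)+\mathbb P\big[\|X_j\|>4\sqrt{\bar d}\,\big]+e^{\beta d/2}e^{-\beta d}\to0.$$

A ball of radius $\sqrt d/2$ has measure at most $(\sqrt e/2)^d$. The case $j=J$ therefore contradicts (10). ∎

### 4.8 Proof of Corollary 1

With probability $0.99$, some $(1-\varepsilon)n$ of the samples have covariance $O(1)\cdot I$ and a mean within $O(\sqrt\varepsilon)$ of the true mean [7]. Removing another $\varepsilon n$ of them preserves both properties. After rescaling by a constant, Theorem 1 applies with $2\varepsilon$ in place of $\varepsilon$.

For the lower bound, take the hard instance with parameter $\varepsilon/2$, and sample uniformly from its honest rows. There are at most $2d$ distinct rows. With probability $0.99$, the empirical distribution is therefore within total variation $\varepsilon/2$ of uniform. The adversary can then produce the exact hard sequence by reordering and at most $\varepsilon n$ replacements. A streaming algorithm thus succeeds on the hard instance with probability at least $0.8$, which is all that Section 4.7 uses. ∎

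### 4.9 Proof of Theorem 3

*Part (a).* Choose an integer $r\in[200,200d]$ and set $J=\lceil48d/r\rceil$. Repeating every worker virtually, we may assume that $J$ divides $n$. Split the workers, in depth-first order, into $J$ equal groups.

Using shared randomness, draw for each group $r$ members with replacement and a matrix $G_j\in\mathbb R^{r\times d}$ with independent $N(0,1/d)$ entries. Each sampled member sends $G_jx$, rounded to Euclidean accuracy one.

Put $A_0=10^5+1$. The lowest relay whose subtree contains group $j$ replaces these $r$ vectors by one point $y_j$. It chooses $y_j$ so that, in every unit direction, more than half of the $r$ vectors are within $A_0$ of $y_j$. If no such point exists, it takes zero. It forwards $y_j$, rounded to accuracy one. The root outputs any $\hat\mu$ with $\|G_j\hat\mu-y_j\|\le3A_0$ for at least $2J/3$ groups.

Every subtree cuts at most two groups, so a link carries at most $2r^2+Jr$ numbers. Except with negligible probability, each needs $O(\ell)$ bits. Thus $O((r^2+d)\ell)$ bits suffice.

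For a uniform member $i$ of group $j$, put $v_i=(x_i-\mu)\mathbb 1_{\{i\in H\}}$ and $\Sigma_j=\mathbb E\,v_iv_i^\top$. Assumption 1 gives $\|\Sigma_j\|\le J$ and $\frac1J\sum_j\operatorname{tr}\Sigma_j\le d$. Define
$$\Gamma_j=\sup_{\|u\|=1}\frac1r\sum_{i\text{ sampled}}|\langle u,G_jv_i\rangle| .$$
Symmetrization and contraction, as in [20], give
$$\mathbb E[\Gamma_j\mid G_j]\le\|G_j\Sigma_j^{1/2}\|+2\|G_j\Sigma_j^{1/2}\|_F/\sqrt r .$$
The Chevet–Gordon inequality [21] bounds the mean of the first term by $\big(\sqrt{r\|\Sigma_j\|}+\sqrt{\operatorname{tr}\Sigma_j}\big)/\sqrt d$. Hence
$$\frac1J\sum_j\mathbb E\,\Gamma_j\le\sqrt{rJ/d}+3<20 .$$

Call group $j$ *good* if $\Gamma_j\le2\cdot10^4$ and at most $r/4$ of its samples are Byzantine. At most $J/10$ groups are more than one-tenth Byzantine. By Markov's and Hoeffding's inequalities, the expected number of other bad groups is at most $(10^{-3}+e^{-9})J$. So with probability $0.99$, at least $0.7J$ groups are good.

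In a good group and in any direction, at most $r/5$ honest samples deviate from $G_j\mu$ by more than $10^5$. Therefore $G_j\mu$ is an admissible choice of $y_j$. Two majorities intersect, so $\|y_j-G_j\mu\|\le3A_0$ after rounding. Consequently $\hat\mu$ exists, and $\|G_j(\hat\mu-\mu)\|\le6A_0$ for at least $J/3$ groups.

Stacking any fixed set of at least $J/3$ matrices $G_j$ gives at least $16d$ rows. By [16], the smallest singular value is at least one, except with probability $e^{-Jr/24}\le e^{-8J}$. A union bound over the $2^J$ sets yields
$$\|\hat\mu-\mu\|\le6A_0\sqrt J=O\big(1+\sqrt{d/r}\big).$$
Taking $r$ of order $\min\{d,\sqrt{B/\ell}\}$ proves (a).

*Part (b).* Use the hard instance with $N$ the least power of two satisfying $N\ge3\sqrt B$. Then $J\ge2$, and the groups are disjoint subtrees. Fix the coins so that the protocol succeeds with probability at least $0.8$. Subtree $j$ sends a $B$-bit function $Y_j$ of $X_j$, and these messages determine $\hat\mu$.

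Since $(X_j,Y_j)$ is independent of $s_j$, applying (8) to the law of $X_j$ given $Y_j$ yields
$$I(\theta;Y_j)\le I(\theta;Y_j,s_j)\le\frac{I(X_j;Y_j)}{N-1}\le\frac{B\ln2}{N-1}.$$
The messages are independent given $\theta$, so
$$I(\theta;Y_1,\dots,Y_J)\le\frac{2d}N\cdot\frac{B\ln2}{N-1}<\frac d3 .$$
If the error were at most $\sqrt d/(160\|s\|)$, the messages would locate $\theta$ within $\sqrt d/20$ with probability at least $0.8$. By (9), their information would be at least $\frac d2\ln(20/\sqrt e)-\ln2>d/2$, a contradiction. Finally, $\|s\|^2\le12\sqrt B/\varepsilon$ gives the stated bound. ∎

## 5 Conclusion

Robust averaging in one sweep is nearly free on a chain: near-linear messages give near-optimal error for every input order. Dimension-independent error costs quadratic messages. On a balanced tree, near-linear messages force an error of about $d^{1/4}$.

Several questions remain. The exact logarithmic loss on a chain is open, as is the exact dependence on $\varepsilon$ for trees. Theorem 2 concerns bounded covariance and does not exclude dimension-independent error for Gaussian samples. Our upper bounds also do not cover dishonest relays or inputs that depend on the protocol's coins.
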